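\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,algorithm,booktabs,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Lt}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\hub}{\operatorname{hub}}

\begin{document}
\title{Tight Worst-Case Rates for Compositional Push-Pull:\\ A Directed Ring Can Beat Exact Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We determine the worst-case convergence rates of AB-DSCSC, the push-pull method of Zhao and Liu for distributed stochastic compositional optimization, on every fixed network of $n$ agents. The rates are governed by one explicit number $\chi$ computed from the two weight matrices. We consider smooth inner and outer functions with bounded gradient moments and unrestricted dimension, and a large number $K$ of iterations. We optimize over all tracking parameters and all nonincreasing stepsizes below a network-dependent constant. Up to absolute constants, the worst-case error is then $\sqrt{(\chi+1/n)/K}$ for nonconvex objectives and $(\chi/K)^{1/3}$ for convex objectives. It is $\chi/(\mu^3K)$ for convex objectives that are $\mu$-strongly convex near the solution, with $\mu$ small. It follows that doubly stochastic weights give a speedup of order at most $\sqrt n$, even under exact averaging. In contrast, every strongly connected digraph carries unbalanced weights with which the same method has linear speedup. Degree-based weights on a digraph of bounded degree can make the leading term exponential in $n$.

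\section{Introduction}

A stochastic compositional optimization problem (SCO) has the form
\[
\min_{x\in\R^d} f(g(x)),\qquad f(z)=\E[F(z;\zeta)],\quad g(x)=\E[G(x;\phi)]\in\R^p .
\]
Since $g(x)$ is not available, gradient methods evaluate $\nabla F$ at a running estimate $z_k$ of $g(x_k)$.

Wang et al.\ \cite{WFL} use a moving average for $z_k$. Their best rate for convex objectives is $\mathcal O(k^{-2/7})$, and they ask whether it can be improved. For nonconvex objectives, Ghadimi et al.\ \cite{GRW} and Chen et al.\ \cite{CSY} reach the rate $\mathcal O(k^{-1/2})$ of stochastic gradient descent. The method of \cite{CSY}, called SCSC, corrects $z_k$ by a sampled difference $G(x_{k+1};\phi)-G(x_k;\phi)$. For convex objectives, a restarted moving-average method attains $\mathcal O(k^{-1/3})$ \cite{WY}. The rate $\mathcal O(k^{-1/2})$ is known when the components are convex and the outer function is monotone \cite{ZL}, or when the gradient is also variance-reduced \cite{Jiang}.

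In the distributed problem (DSCO), $n$ agents solve
\begin{equation}\label{model}
\min_{x\in\R^d} h(x):=\frac1n\sum_{i=1}^n h_i(x),\qquad h_i:=f_i\circ g_i,
\end{equation}
where only agent $i$ can sample $f_i$ and $g_i$. Gao and Huang \cite{GH} study \eqref{model} on undirected networks with large batches. Zhao and Liu \cite{source} combine SCSC with the AB/push-pull scheme \cite{XK,Pu}. Their method, AB-DSCSC, runs on directed networks without large batches. They give the rates $\mathcal O(K^{-1/2})$ and $\mathcal O(K^{-1})$ for nonconvex and strongly convex objectives, with leading constants that depend on the network. Gao \cite{Gao} observes that this analysis gives no \emph{linear speedup}, that is, no reduction of the iteration count by a factor of order $n$, and he proposes to communicate the inner function values.

For problems without composition, such network dependence is an artifact of the analysis. Stochastic push-pull has leading term $\mathcal O(1/\sqrt{nK})$ on every fixed strongly connected digraph \cite{LLY,YP}, although this can fail on time-varying networks \cite{WHAY}. One might therefore expect a sharper proof to remove the network from the leading terms in \cite{source} as well.

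We show that this is impossible, and we identify the true dependence. The correction in SCSC adds noise in proportion to the distance that an agent moves in one iteration. That distance is measured by a number $\chi$, defined in \eqref{chi}, and exact averaging does not minimize it. Our contributions are the following.

\begin{itemize}
\item For every fixed network and all large $K$, we prove upper and lower bounds for AB-DSCSC that agree up to absolute constants. The squared gradient norm is of order $\sqrt{(\chi+1/n)/K}$ in the nonconvex case, and the optimality gap is of order $(\chi/K)^{1/3}$ in the convex case. Under local $\mu$-strong convexity with small $\mu$, the squared distance to the solution is of order $\chi/(\mu^3K)$. The lower bounds cover all tracking parameters and all nonincreasing stepsizes below a constant that depends only on the network. Their $\chi$-terms hold even if these parameters are chosen after all samples have been seen.

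\item We estimate $\chi$ for the networks in Table~\ref{tab}. Linear speedup is impossible if either weight matrix is doubly stochastic. It is attained on every strongly connected digraph by a suitable choice of weights, with no change to the method. In particular, as the target error tends to zero, a directed ring needs fewer iterations than exact averaging by a factor of order $\sqrt n$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Weights & $\chi$ & Nonconvex & Convex\\
\midrule
Degree-based, on a bad digraph & $\Omega(2^n/n^2)$ & $\Omega(2^nn^{-2}\varepsilon^{-2})$ & $\Omega(2^nn^{-2}\varepsilon^{-3})$\\
Doubly stochastic, bounded degree & $\Omega(1)$ & $\Omega(\varepsilon^{-2})$ & $\Omega(\varepsilon^{-3})$\\
Exact averaging & $n^{-1/2}$ & $\Theta(n^{-1/2}\varepsilon^{-2})$ & $\Theta(n^{-1/2}\varepsilon^{-3})$\\
Spanning-tree weights & $\Theta(n^{-1})$ & $\Theta(n^{-1}\varepsilon^{-2})$ & $\Theta(n^{-1}\varepsilon^{-3})$\\
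Best possible weights & $\Theta(n^{-3/2})$ & $\Theta(n^{-1}\varepsilon^{-2})$ & $\Theta(n^{-3/2}\varepsilon^{-3})$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of iterations that optimally tuned AB-DSCSC needs to reach error $\varepsilon$, for a fixed network and $\varepsilon\to0$.}\label{tab}
\end{table}

The lower bounds concern AB-DSCSC, not all algorithms. The main hard instance has $d=2$ and $p=\mathcal O(nK^2)$, and it depends on $K$. We do not estimate how large $K$ must be for a given network.

We know of no earlier lower bound on the network dependence of AB-DSCSC. The convex and strongly convex lower bounds appear to be new even for $n=1$. The closest results that we know are those of Sarkar and Aggarwal \cite{SA1,SA2}. For prescribed stepsize schedules, they show that the tracking error in two-time-scale stochastic approximation can bias the slow variable, at first order when the coupling is only Lipschitz. We also borrow three devices. Orthogonal noise and gentle slopes are standard in lower bounds for stochastic gradient descent \cite{DS}. Our auxiliary sequence $w_k$ adapts that of \cite{WHAY} to varying stepsizes. Spanning-tree weights for push-pull were studied by You and Pu \cite{YPtree}.

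Section 2 recalls the method and defines $\chi$. Section 3 proves the matching bounds, and Section 4 evaluates $\chi$ on examples.

We write $\one$ for the all-ones vector, $\be_j$ for a standard basis vector, and $\Lt{X}=(\E\|X\|^2)^{1/2}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,c_0,c_1$ denote positive absolute constants. The constants $M>0$ and $\rho\in(0,1)$ depend only on the weight matrices and may increase from line to line. Terms $o(1)$ refer to $K\to\infty$ with the network fixed, and they are uniform over the problem class.

\section{AB-DSCSC Method and the Network Constant}

Algorithm~\ref{alg} is the method of \cite{source}. The pairs $(\phi_{i,k},\zeta_{i,k})$ are copies of $(\phi_i,\zeta_i)$, and the $\phi'_{i,k}$ are copies of $\phi_i$. All these draws are independent. Our results hold for either of the two initializations of $z$, provided that all agents use the same one.

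\begin{algorithm}[h]
\caption{AB-DSCSC \cite{source}}\label{alg}
\textbf{Require:} weights $\A=(a_{ij})$ and $\B=(b_{ij})$; parameters $\alpha_k$ and $\beta_k$.\\
Write $H_{i,k}=\nabla G_i(x_{i,k};\phi_{i,k})\nabla F_i(z_{i,k};\zeta_{i,k})$.\\
Set $x_{i,1}=0$, $z_{i,1}=G_i(0;\phi'_{i,1})$ or $z_{i,1}=g_i(0)$, and $y_{i,1}=H_{i,1}$.\\
\textbf{For} $k=1,2,\dots$, each agent $i$ computes
\begin{align*}
x_{i,k+1}&=\textstyle\sum_j a_{ij}(x_{j,k}-\alpha_ky_{j,k}),\\
z_{i,k+1}&=(1-\beta_k)\bigl(z_{i,k}-G_i(x_{i,k};\phi'_{i,k+1})\bigr)+G_i(x_{i,k+1};\phi'_{i,k+1}),\\
y_{i,k+1}&=\textstyle\sum_j b_{ij}y_{j,k}+H_{i,k+1}-H_{i,k}.
\end{align*}
\end{algorithm}

We use the two assumptions of \cite{source}, with the problem constants set to one.

\begin{ass}[Objective function]\label{ass1}
For all $i$, $x\in\R^d$ and $z\in\R^p$:
\begin{itemize}
\item[(a)] $G_i(\cdot;\phi_i)$ and $F_i(\cdot;\zeta_i)$ are $1$-smooth;
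\item[(b)] $\E[G_i(x;\phi_i)]=g_i(x)$ and $\E[\nabla G_i(x;\phi_i)\nabla F_i(z;\zeta_i)]=\nabla g_i(x)\nabla f_i(z)$;
\item[(c)] $\E[\|\nabla G_i(x;\phi_i)\|^2\mid\zeta_i]\le1$ and $\E\|\nabla F_i(z;\zeta_i)\|^2\le1$;
\item[(d)] $\E\|G_i(x;\phi_i)-g_i(x)\|^2\le1$.
\end{itemize}
\end{ass}

Jacobians may be measured in either the spectral or the Frobenius norm. Under Assumption~\ref{ass1}, each $h_i$ is $1$-Lipschitz and $2$-smooth. Moreover, $\Lt{H_{i,k}}\le1$ and $\E\|G_i(x;\phi_i)-G_i(x';\phi_i)\|^2\le\|x-x'\|^2$. From now on, a \emph{problem} means an instance of \eqref{model} that satisfies Assumption~\ref{ass1}, in any dimensions $d$ and $p$.

\begin{ass}[Weight matrices]\label{ass2}
The matrix $\A$ is row stochastic, $\B$ is column stochastic, and both have positive diagonals. Regard a positive $(i,j)$ entry as an edge $j\to i$. Some node reaches every node in the graph of $\A$ and is reached from every node in the graph of $\B$.
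\end{ass}

Assumption~\ref{ass2} is in force throughout. By \cite{Pu}, it implies that there are nonnegative vectors $\bu,\bv$ with $\bu^\intercal\one=\bv^\intercal\one=n$ and $\bu^\intercal\bv>0$ such that $\A^t\to\one\bu^\intercal/n$ and $\B^t\to\bv\one^\intercal/n$ geometrically. Put
\[
\lambda:=\bu^\intercal\bv/n\in(0,n],\qquad \eta_k:=\lambda\alpha_k .
\]
Let $\U_0=\A$ and $\V_0=\I$, and for $t\ge1$ let $\U_t=\A^{t+1}-\A^t$ and $\V_t=\B^t-\B^{t-1}$. Define
\begin{equation}\label{chi}
\C_t:=\frac1\lambda\sum_{l=0}^t\U_l\V_{t-l},\qquad
\chi_i:=\Bigl(\sum_{t\ge0}\sum_{j=1}^n\C_t(i,j)^2\Bigr)^{1/2},\qquad
\chi:=\frac1n\sum_{i=1}^n\chi_i .
\end{equation}
The norms of $\U_t,\V_t,\C_t$ are at most $M\rho^t$, and $\sum_t\C_t=\one\one^\intercal/n$. Since $\C_0=\A/\lambda$, every $\chi_i$ is positive. For $n=1$ we have $\chi=1$. The number $\eta_k$ is the effective stepsize. Under independent gradient noise of unit variance, agent $i$ moves a distance of about $\eta_k\chi_i$ per iteration.

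We call a schedule $(\alpha_k,\beta_k)_{k\ge1}$ \emph{admissible} if
\[
\alpha_*\ge\alpha_1\ge\alpha_2\ge\dots\ge0\qquad\text{and}\qquad \beta_k\in[0,1]\ \text{ for all }k .
\]
Here $\alpha_*>0$ is a sufficiently small constant that depends only on $(\A,\B)$. The proofs also use a second such constant $\mu_*\in(0,1/32]$. The constants $M$ never depend on $\alpha_*$ or $\mu_*$. The schedule of \cite[Theorem 1]{source} is admissible for all large $K$.

\section{Convergence analysis}

We begin with the response of the network to an arbitrary sequence of gradients. Define
\[
\tau_k^\intercal:=\frac{\bu^\intercal}{n}\sum_{t\ge0}\alpha_{k+t}\V_t,\qquad
w_k:=-\sum_{l<k}\sum_j\tau_{j,l}H_{j,l},\qquad
\xi_{i,k}:=\sum_{t=0}^{k-1}\sum_j\C_t(i,j)H_{j,k-t},
\]
where $\tau_{j,l}$ is the $j$th entry of $\tau_l$.

\begin{lem}\label{lem:net}
Let $\alpha_k\ge0$ be nonincreasing. Let $|\cdot|$ denote either the $L^2$ norm, or the absolute value of one coordinate along one sample path. If $|H_{j,l}|\le\Gamma$ for all $j$ and all $l\le k$, then
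\begin{align}
\|\tau_k-\eta_k\one/n\|_1&\le M\sum_{t\ge0}\rho^t(\alpha_k-\alpha_{k+t}),\label{n1}\\
|x_{i,k+1}-w_{k+1}|&\le M\Gamma\sum_{t=0}^{k-1}\rho^t\alpha_{k-t},\label{n2}\\
|x_{i,k+1}-x_{i,k}+\eta_k\xi_{i,k}|&\le M\Gamma\sum_{t=0}^{k-1}\rho^t(\alpha_{k-t}-\alpha_k).\label{n3}
\end{align}
The right sides of \eqref{n1} and \eqref{n3}, summed over $k$, are at most $M\alpha_1$ and $M\Gamma\alpha_1$ respectively.
\end{lem}

\begin{proof}
Inequality \eqref{n1} follows from $\frac1n\bu^\intercal\sum_t\V_t=\lambda\one^\intercal/n$. Stack the agents' vectors as the rows of $\mathbf x_k,\mathbf y_k,\mathbf H_k$. Unrolling Algorithm~\ref{alg} gives
\[
\mathbf y_k=\sum_{t=0}^{k-1}\V_t\mathbf H_{k-t},\qquad
\mathbf x_{k+1}=-\sum_{l=1}^k\alpha_l\A^{k-l+1}\mathbf y_l .
\]
With $\Pi=\one\bu^\intercal/n$, the coefficient of $\mathbf H_t$ in $\mathbf x_{k+1}-\one w_{k+1}^\intercal$ is
\[
\sum_{l>k}\alpha_l\Pi\V_{l-t}-\sum_{l=t}^k\alpha_l(\A^{k-l+1}-\Pi)\V_{l-t}.
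\]
Its norm is at most $M\alpha_t(k-t+2)\rho^{k-t}$. Enlarging $\rho$ gives \eqref{n2}. Next,
\[
\mathbf x_{k+1}-\mathbf x_k=-\sum_{t=0}^{k-1}\alpha_{k-t}\U_t\mathbf y_{k-t},
\]
while $\eta_k\xi_{i,k}$ is row $i$ of $\alpha_k\sum_{t=0}^{k-1}\U_t\mathbf y_{k-t}$. Since $|y_{j,l}|\le M\Gamma$, this gives \eqref{n3}. The last assertion follows from $\sum_k(\alpha_k-\alpha_{k+t})\le t\alpha_1$.
\end{proof}

All our upper bounds use schedules of the form
\begin{equation}\label{sched}
\eta_k=\min\{\eta,a/k\},\qquad \beta_k=\max\{\chi\eta_k,1/(k+1)\},\qquad 0<\eta\le1/\chi\le a\le\infty .
\end{equation}
We set $\beta_0=1$. The second lemma shows that $w_k$ then follows stochastic gradient descent with a bias of size about $2\sqrt{\chi\eta_k}$.

\begin{lem}\label{lem:up}
Use the schedule \eqref{sched}. Let $\mathcal F_k$ be generated by the samples $(\phi_{j,l},\zeta_{j,l})$ with $l<k$ and $\phi'_{j,l}$ with $l\le k$. Define numbers $\sigma_k\le2$ by
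\begin{equation}\label{sigma}
\sigma_1=1,\qquad \sigma_{k+1}=(1-\beta_k)\sigma_k+\beta_k\bigl(\Lt{\nabla h(w_k)}+\sqrt{\beta_k}\bigr).
\end{equation}
\begin{itemize}
\item[(i)] We can write $w_{k+1}=w_k-\eta_k(\nabla h(w_k)+\theta_k+\epsilon_k)$, where $w_k$ and $\theta_k$ are $\mathcal F_k$-measurable, $\E[\epsilon_k\mid\mathcal F_k]=0$, and
\begin{gather*}
\Lt{x_{i,k}-w_k}+\Lt{w_{k+1}-w_k}\le M\eta_k,\\
\E\|\epsilon_k\|^2\le\frac1n+\frac Mk,\qquad
\Lt{\theta_k}\le\sqrt{\beta_{k-1}}\,(2+M\sigma_k).
\end{gather*}
\item[(ii)] Suppose also that $h(0)-\inf h\le1$ and $a=\infty$, and that $\eta=\eta(K)$ satisfies $\eta\to0$ and $\eta K/\log K\to\infty$. Then
\begin{gather*}
\frac1K\sum_{k=1}^K\E\|\theta_k\|^2\le(4+o(1))\chi\eta,\\
\frac1K\sum_{k=1}^K\E\|\nabla h(w_k)\|^2\le\frac{2}{\eta K}+(4+o(1))\Bigl(\chi+\frac1n\Bigr)\eta .
\end{gather*}
\end{itemize}
\end{lem}

\begin{proof}
(i) The sequence $k\alpha_k$ is nondecreasing. Hence $\alpha_k-\alpha_{k+t}\le t\alpha_k/k$, and $\alpha_{k-t}-\alpha_k\le t(t+1)\alpha_k/k$ for $t<k$. Lemma~\ref{lem:net} gives the first bound in (i), together with
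\begin{equation}\label{slow}
\|\tau_k-\eta_k\one/n\|_1+\Lt{x_{i,k+1}-x_{i,k}+\eta_k\xi_{i,k}}\le M\eta_k/k .
\end{equation}
By \eqref{sched}, $0\le1/\beta_k-1/\beta_{k-1}\le1$, and
\begin{equation}\label{beta}
(1-\beta_k)\beta_{k-1}\le\beta_k,\qquad \beta_{k-t}\le(t+1)\beta_k,\qquad \eta_k+1/k\le M\beta_k .
\end{equation}

Put $e_{j,k}=z_{j,k}-g_j(x_{j,k})$. Split $H_{j,k}=\nabla h_j(w_k)+\theta_{j,k}+\epsilon_{j,k}$, where $\epsilon_{j,k}=H_{j,k}-\E[H_{j,k}\mid\mathcal F_k]$. The $\epsilon_{j,k}$ are pairwise orthogonal in $L^2$ and have norm at most one. Also
\[
\|\theta_{j,k}\|\le\|e_{j,k}\|+2\|x_{j,k}-w_k\| .
\]
Take $\epsilon_k=\eta_k^{-1}\sum_j\tau_{j,k}\epsilon_{j,k}$, and let the recursion in (i) define $\theta_k$. Then \eqref{slow} gives the bound on $\epsilon_k$, and
\begin{equation}\label{theta}
\Lt{\theta_k}\le\frac1n\sum_j\Lt{e_{j,k}}+M\beta_k .
\end{equation}

With $\tilde G(x)=G_i(x;\phi'_{i,k+1})-g_i(x)$, the tracking error satisfies
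\[
e_{i,k+1}=(1-\beta_k)e_{i,k}+\beta_k\tilde G(x_{i,k+1})+(1-\beta_k)\bigl(\tilde G(x_{i,k+1})-\tilde G(x_{i,k})\bigr).
\]
The sum of the last two terms is orthogonal to $e_{i,k}$ in $L^2$ and has norm at most $\beta_k+\Lt{x_{i,k+1}-x_{i,k}}$. Let $R_{i,k}=\E\|e_{i,k}\|^2/\beta_{k-1}$. Then $R_{i,1}\le1$ and, by \eqref{beta} and $\beta_k\ge\chi\eta_k$,
\begin{equation}\label{R}
R_{i,k+1}\le(1-\beta_k)R_{i,k}+\beta_k\Bigl(1+\frac{\Lt{x_{i,k+1}-x_{i,k}}}{\chi\eta_k}\Bigr)^2 .
\end{equation}
Since $\Lt{\xi_{i,k}}\le M$, inequalities \eqref{slow} and \eqref{R} give $R_{i,k}\le M$. Thus $\Lt{\theta_{j,k}}\le M\sqrt{\beta_{k-1}}$.

To sharpen this estimate, write
\[
\xi_{i,k}=\sum_{t=0}^{k-1}\sum_j\C_t(i,j)\Bigl[\epsilon_{j,k-t}+\nabla h_j(w_k)+\bigl(\nabla h_j(w_{k-t})-\nabla h_j(w_k)+\theta_{j,k-t}\bigr)\Bigr].
\]
The first of the three resulting sums has $L^2$ norm at most $\chi_i$. The second differs from $\nabla h(w_k)$ by at most $M\rho^k$, because $\sum_t\C_t=\one\one^\intercal/n$. By \eqref{beta}, the third has norm at most $M\sum_t\rho^t(t+2)^2\sqrt{\beta_k}$. Therefore
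\[
\Lt{x_{i,k+1}-x_{i,k}}\le\eta_k\bigl(\chi_i+\Lt{\nabla h(w_k)}+M\sqrt{\beta_k}\bigr).
\]
Inserting this in \eqref{R} gives $R_{i,k}\le(1+\chi_i/\chi)^2+M\sigma_k$ by induction. Hence $\frac1n\sum_i\sqrt{R_{i,k}}\le2+M\sigma_k$. Induction in \eqref{sigma} also gives $\sigma_k\ge\sqrt{\beta_{k-1}}$, so \eqref{theta} yields the bound on $\theta_k$.

(ii) For $\eta\le1/2$, the $2$-smoothness of $h$ implies
\[
\E h(w_{k+1})\le\E h(w_k)-\frac\eta2\E\|\nabla h(w_k)\|^2+\frac\eta2\E\|\theta_k\|^2+\eta^2\E\|\epsilon_k\|^2 .
\]
Summing over $k$, we obtain
\begin{equation}\label{descent}
\frac1K\sum_{k=1}^K\E\|\nabla h(w_k)\|^2\le\frac2{\eta K}+\frac1K\sum_{k=1}^K\E\|\theta_k\|^2+\Bigl(\frac2n+o(1)\Bigr)\eta .
\end{equation}
We have $\sum_{k\le K}\beta_{k-1}=(1+o(1))\chi\eta K$. By (i) and $\sigma_k\le2$, the right side of \eqref{descent} is $o(1)$. Summing \eqref{sigma} and using $\beta_k\le\chi\eta+1/(k+1)$ now gives
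\[
\sum_{k\le K}\beta_k\sigma_k\le1+\sum_{k\le K}\beta_k\bigl(\Lt{\nabla h(w_k)}+\sqrt{\beta_k}\bigr)=o(\eta K).
\]
Since $\E\|\theta_k\|^2\le4\beta_{k-1}+M\beta_k\sigma_k$, the first claim follows. The second then follows from \eqref{descent}.
\end{proof}

The third lemma contains the main construction. The outer functions hide a barrier that is absent at the true inner value and appears when the tracking error is large. Large values of $\beta_k$ raise the barrier through the noise in $G_i$, and small values raise it through the noise in the correction term. The agents can pass only after $\alpha_k$ has become too small for them to finish.

\begin{lem}\label{lem:trap}
There is an absolute constant $c_1>0$ such that the following holds for all $K\ge K_0(\A,\B)$. Let $\gamma,D>0$ satisfy
\begin{equation}\label{par}
\gamma\le K^{-1/5},\qquad \gamma\le2\mu_*D,\qquad K\gamma^3\le c_1\chi D .
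\end{equation}
Let $h(s,r)=\varphi_0(s)+\varphi(r)$ on $\R^2$, where $\varphi_0$ and $\varphi$ are $\frac18$-smooth and $2\mu_*$-Lipschitz, and $-\gamma\le\varphi'\le0$ on $[-D,D]$.

Then there are a problem with $h_1=\dots=h_n=h$ and $p=2+120nK^2$, and an event of probability at least $0.9$, with this property: on the event, for every admissible schedule, the iterates $x_{i,k}=(s_{i,k},r_{i,k})$ satisfy $|r_{i,k}|\le D/2$ for all $i$ and all $k\le K$.
\end{lem}

\begin{proof}
\emph{Step 1: the problem.}
Fix a $C^\infty$ function $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. Fix a $C^\infty$ function $\kappa:\R\to[0,1]$ with $\kappa(0)=0$ and $\kappa=1$ on $[1,\infty)$. For a small absolute constant $c_0$, the function $c_0\psi(r)\kappa(\|z\|^2)$ is $1$-Lipschitz and $\frac1{16}$-smooth, whatever the dimension of $z$. For $b>0$ put
\[
\Lambda_b(r,z)=c_0b^2\,\psi\Bigl(\frac{r-D/4}{b}\Bigr)\,\kappa\Bigl(\frac{\|z\|^2}{b^2}\Bigr).
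\]
This function is $b$-Lipschitz and $\frac1{16}$-smooth, and it vanishes at $z=0$. Moreover, $0\le\partial_r\Lambda_b\le c_0b$, and
\begin{equation}\label{bar}
\partial_r\Lambda_b(r,z)=
\begin{cases}
c_0b&\text{if }|r-D/4|\le b\text{ and }\|z\|\ge b,\\
0&\text{if }r\le D/4-2b .
\end{cases}
\end{equation}
Set
\[
c_1=\frac{c_0^2}{800},\quad \delta=\frac\gamma{c_0},\quad \delta_i=\frac{\delta\chi_i}{\chi},\quad
m=\Bigl\lfloor\frac1{4\delta^2}\Bigr\rfloor,\quad \eta^*=\frac{100\delta^2}{\chi},\quad N=40nK^2 .
\]
The $\delta_i$ have average $\delta$, so $\delta_i\le n\delta$. For large $K$ we have $m\ge1/(5\delta^2)\ge c_0^2K^{2/5}/5$.

Let $\phi$ be uniform on $\{\pm\be_1,\dots,\pm\be_N\}$, and let $\zeta$ be an independent uniform sign. With $\omega(s)=(\cos s,\sin s)$, define
\begin{align*}
G_i(s,r;\phi)&=(s,\ r,\ \phi,\ \omega(s)\otimes\phi)\in\R^{2+3N},\\
F_i(s,r,z',z'';\zeta)&=h(s,r)+\zeta s/4+\Lambda_\delta(r,z')+\Lambda_{\delta_i}(r,z'').
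\end{align*}
Then $g_i(s,r)=(s,r,0,0)$, so $h_i=h$. The map $G_i$ is $1$-smooth, its variance is $2$, and its Jacobian has squared Frobenius norm $3$. The function $F_i$ is $\frac14$-smooth, and it is $\frac12$-Lipschitz for large $K$. Thus the pair $G_i/2$, $F_i(2\,\cdot)$ satisfies Assumption~\ref{ass1}. This rescaling leaves $H_{i,k}$ and $x_{i,k}$ unchanged, so we work with $G_i$ and $F_i$.

The tracker has the form $z_{i,k}=(s_{i,k},r_{i,k},z'_{i,k},z''_{i,k})$, where
\begin{equation}\label{zz}
\begin{aligned}
z'_{i,k+1}&=(1-\beta_k)z'_{i,k}+\beta_k\phi'_{i,k+1},\\
z''_{i,k+1}&=(1-\beta_k)z''_{i,k}+\bigl(\omega(s_{i,k+1})-(1-\beta_k)\omega(s_{i,k})\bigr)\otimes\phi'_{i,k+1}.
\end{aligned}
\end{equation}
Superscripts $s$ and $r$ will denote the two coordinates of a vector in $\R^2$.

\emph{Step 2: the event.}
We impose two requirements on the samples. Neither involves the schedule.

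The first is that, for each $i$, the $2K$ vectors $\phi_{i,k},\phi'_{i,k}$ with $k\le K$ are pairwise orthogonal. This fails with probability at most $2nK^2/N=1/20$.

For the second, let $\hat\xi_{i,k}=\frac14\sum_{t=0}^{k-1}\sum_j\C_t(i,j)\zeta_{j,k-t}$. A linear combination $X$ of independent signs satisfies $\E X^4\le3(\E X^2)^2$, and so $\E|X|\ge(\E X^2/3)^{1/2}$ by H\"older's inequality. Since $4\sqrt3<7$, we get $\E|\hat\xi_{i,k}|\ge\chi_i/7$ for all $k\ge M$.

For an interval $J$ of times, put $Z_{i,J}=\sum_{k\in J}|\hat\xi_{i,k}|$. Flipping $\zeta_{j,l}$ changes $Z_{i,J}$ by at most $q_{j,l}=\sum_{k\in J,\,k\ge l}|\C_{k-l}(i,j)|$. We have $q_{j,l}\le M$ and $\sum_{j,l}q_{j,l}\le M|J|$. McDiarmid's inequality \cite{McD} states that a function $Z$ of independent variables with these bounded differences satisfies $\mathbb P(Z\le\E Z-t)\le\exp(-2t^2/\sum q_{j,l}^2)$. Hence
\[
\mathbb P\bigl(Z_{i,J}<\chi_i|J|/8\bigr)\le e^{-|J|/M}\qquad\text{when }|J|\ge M .
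\]
Let $\mathcal J$ consist of the intervals $[1,j]$ with $j_0\le j\le K$ and the subintervals of $[1,K]$ with $m$ elements. We require $Z_{i,J}\ge\chi_i|J|/8$ for all $i$ and all $J\in\mathcal J$. The failure probability is at most $n\sum_{j\ge j_0}e^{-j/M}+nKe^{-m/M}$. This is below $1/20$ for a suitable $j_0=j_0(\A,\B)$ and large $K$.

Now fix a sample path that meets both requirements, and fix any admissible schedule. The gradient of $\Lambda_{\delta_i}$ in $z''$ is parallel to $z''_{i,k}$, which is orthogonal to $\omega'(s_{i,k})\otimes\phi_{i,k}$. Consequently, for $k\le K$,
\begin{equation}\label{HH}
\begin{aligned}
H^s_{i,k}&=\varphi_0'(s_{i,k})+\zeta_{i,k}/4,\\
H^r_{i,k}&=\varphi'(r_{i,k})+\partial_r\Lambda_\delta(r_{i,k},z'_{i,k})+\partial_r\Lambda_{\delta_i}(r_{i,k},z''_{i,k}).
\end{aligned}
\end{equation}
In particular, $|\xi^s_{i,k}-\hat\xi_{i,k}|\le M\mu_*$. For small $\mu_*$ this gives
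\begin{equation}\label{jit}
\sum_{t\in J}|\xi^s_{i,t}|\ge\chi_i|J|/10\qquad\text{for all }i\text{ and all }J\in\mathcal J .
\end{equation}

\emph{Step 3: one of the two tracking errors is large.}
Let $k\le K$ satisfy $\eta_k\ge\eta^*$ and $\sum_{t<k}\eta_t\ge20/\chi$. We claim that
\begin{equation}\label{dich}
\|z'_{i,k}\|\ge\delta\ \text{ for all }i,\qquad\text{or}\qquad\|z''_{i,k}\|\ge\delta_i\ \text{ for all }i .
\end{equation}
By orthogonality, $\|z'_{i,k}\|$ does not depend on $i$. Suppose that it is less than $\delta$, and let $J=[\max\{1,k-m\},k-1]$. The coefficient of $\phi'_{i,t+1}$ in $z'_{i,k}$ is $\beta_t\prod_{t<l<k}(1-\beta_l)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{mem}
1-\prod_{t\in J}(1-\beta_t)=\sum_{t\in J}\beta_t\prod_{t<l<k}(1-\beta_l)\le\sqrt m\,\delta\le\frac12 .
\end{equation}
Lemma~\ref{lem:net} gives $|s_{i,t+1}-s_{i,t}|\le M\alpha_*\le1$. For $|s'-s|\le1$ we have
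\[
\|\omega(s')-(1-\beta)\omega(s)\|^2=\beta^2+2(1-\beta)\bigl(1-\cos(s'-s)\bigr)\ge\tfrac12(1-\beta)(s'-s)^2 .
\]
By \eqref{zz}, orthogonality and \eqref{mem},
\begin{equation}\label{zlow}
\|z''_{i,k}\|^2\ge\frac18\sum_{t\in J}(s_{i,t+1}-s_{i,t})^2\ge\frac{\delta^2}2\Bigl(\sum_{t\in J}|s_{i,t+1}-s_{i,t}|\Bigr)^2 .
\end{equation}

If $k>m$, then \eqref{jit} and monotonicity give $\sum_{t\in J}\eta_t|\xi^s_{i,t}|\ge\eta^*m\chi_i/10\ge2\chi_i/\chi$. If $k\le m$, then $J=[1,k-1]$. By \eqref{jit}, the initial partial sums of $|\xi^s_{i,t}|-\chi_i/10$ are at least $-j_0\chi_i/10$. Summation by parts then gives
\[
\sum_{t\in J}\eta_t|\xi^s_{i,t}|\ge\frac{\chi_i}{10}\sum_{t<k}\eta_t-M\alpha_*\ge\frac{2\chi_i}\chi-M\alpha_* .
\]
In both cases, summing \eqref{n3} shows that for small $\alpha_*$,
\[
\sum_{t\in J}|s_{i,t+1}-s_{i,t}|\ge\frac{2\chi_i}\chi-M\alpha_*\ge\frac{\sqrt2\,\chi_i}\chi .
\]
Together with \eqref{zlow}, this proves \eqref{dich}.

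\emph{Step 4: the barrier holds.}
Put $\bar H_k=\frac1n\sum_iH^r_{i,k}$, $\bar r_k=-\sum_{t<k}\eta_t\bar H_t$, and $\delta_0=\min_i\delta_i$. Then $\gamma/M\le\delta_0\le\delta$. For small $\mu_*$, condition \eqref{par} implies
\begin{equation}\label{room}
3n\delta\le D/8,\qquad D/(4\gamma)\ge20/\chi,\qquad K\gamma\eta^*\le D/8 .
\end{equation}
We prove by induction on $k\le K$ that
\begin{equation}\label{ind}
\max_i|r_{i,k}-\bar r_k|\le\frac{\delta_0}2,\qquad
0\le\bar r_k\le\frac D4+\frac{\delta_0}2+\gamma\eta^*\,\#\{t<k:\eta_t<\eta^*\}.
\end{equation}
By \eqref{room}, these inequalities imply $|r_{i,k}|\le D/2$, which is the conclusion of the lemma. They hold for $k=1$.

Suppose that \eqref{ind} holds up to time $k$. By \eqref{HH}, $-\gamma\le H^r_{i,t}\le(n+1)\gamma$ for $t\le k$. Inequalities \eqref{n1} and \eqref{n2} give, for small $\alpha_*$,
\begin{equation}\label{step}
\max_i|r_{i,k+1}-\bar r_{k+1}|+|\bar r_{k+1}-\bar r_k|\le M\alpha_*\gamma\le\delta_0/2 .
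\end{equation}
If $\bar r_k\le D/8$, both barrier terms in \eqref{HH} vanish by \eqref{bar} and \eqref{room}, so $\bar r_{k+1}\ge\bar r_k\ge0$. If $\bar r_k>D/8$, then $\bar r_{k+1}\ge0$ by \eqref{step}.

It remains to bound $\bar r_{k+1}$ from above. If $\eta_k<\eta^*$, then $\bar r_{k+1}\le\bar r_k+\gamma\eta^*$, which suffices. If $\eta_k\ge\eta^*$, the count in \eqref{ind} is zero by monotonicity, and \eqref{step} settles the case $\bar r_k\le D/4$. In the remaining case, $D/4<\bar r_k\le D/4+\delta_0/2$. Then $|r_{i,k}-D/4|\le\delta_0$ for all $i$, and
\[
\sum_{t<k}\eta_t\ge\bar r_k/\gamma\ge20/\chi .
\]
Thus \eqref{dich} applies. By \eqref{bar}, either alternative gives $\bar H_k\ge-\gamma+c_0\delta=0$. Hence $\bar r_{k+1}\le\bar r_k$, which closes the induction.
\end{proof}

The event in Lemma~\ref{lem:trap} does not depend on the schedule. The lemma therefore covers every adaptive rule whose realized parameters are admissible.

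We can now match the two sides, starting with nonconvex objectives. In the next three theorems, $i$ is any agent. We write $\hub_{L,\gamma}$ for the Huber function that vanishes at $0$ and has derivative $\max\{-\gamma,\min\{Lt,\gamma\}\}$ at $t$.

\begin{thm}\label{thm:nc}
Consider problems with $h(0)-\inf h\le1$, and let $K\ge K_0(\A,\B)$.
\begin{itemize}
\item[(i)] The schedule \eqref{sched} with $a=\infty$ and $\eta=((\chi+1/n)K)^{-1/2}$ is admissible. On every such problem it gives
\[
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\le7\sqrt{\frac{\chi+1/n}{K}} .
\]
\item[(ii)] For every admissible schedule there is such a problem on which
\[
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\ge c\sqrt{\frac{\chi+1/n}{K}} .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Lemma~\ref{lem:up}(ii) gives the bound for $w_k$ with constant $6+o(1)$. It transfers to $x_{i,k}$ because $\Lt{\nabla h(x_{i,k})-\nabla h(w_k)}\le M\eta=o(K^{-1/4})$.

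(ii) Apply Lemma~\ref{lem:trap} with
\[
\gamma=(c_1\chi/K)^{1/4},\qquad D=1/\gamma,\qquad \varphi_0=0,\qquad \varphi(r)=\hub_{1/8,\gamma}(r-D).
\]
Its hypotheses hold for large $K$, and $h(0)-\inf h\le\gamma D=1$. With probability at least $0.9$, every iterate up to time $K$ satisfies $\|\nabla h(x_{i,k})\|^2=\gamma^2=\sqrt{c_1\chi/K}$. Lemma~\ref{lem:var} in the Appendix supplies another problem with error at least $1/(800\sqrt{nK})$. Choose the harder of the two.
\end{proof}

Theorem~\ref{thm:nc} shows that no admissible tuning improves the exponent in \cite[Theorem 1]{source}. It also shows that the speedup over a single agent is of order $\min\{n,1/\chi\}$. The term $1/n$ is the usual effect of gradient noise, while $\chi$ is the cost of tracking the inner functions.

We turn to convex objectives, the class that contains the logistic regression example of \cite{source}.

\begin{thm}\label{thm:cvx}
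Consider problems in which $h$ is convex and has a minimizer $x^*$ with $\|x^*\|\le1$. Let $K\ge K_0(\A,\B)$.
\begin{itemize}
\item[(i)] The schedule \eqref{sched} with $a=\infty$ and $\eta=(\chi K^2)^{-1/3}$ is admissible. On every such problem it gives
\[
\E\,h\Bigl(\frac1K\sum_{k=1}^Kx_{i,k}\Bigr)-h(x^*)\le10\,(\chi/K)^{1/3}.
\]
\item[(ii)] There is such a problem for which the following holds with probability at least $0.9$. For every admissible schedule, every point $\hat x$ in the convex hull of $\{x_{j,k}:j\le n,\ k\le K\}$ satisfies
\[
h(\hat x)-h(x^*)\ge c\,(\chi/K)^{1/3}.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Since $h$ is $1$-Lipschitz, $h(0)-h(x^*)\le1$. Lemma~\ref{lem:up}(ii) gives $\eta\sum_{k\le K}\Lt{\theta_k}\le2+o(1)$. The distances $\Delta_k=\|w_k-x^*\|$ satisfy
\begin{equation}\label{dist}
\Delta_{k+1}^2=\Delta_k^2-2\eta_k\langle w_k-x^*,\nabla h(w_k)+\theta_k+\epsilon_k\rangle+\|w_{k+1}-w_k\|^2 .
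\end{equation}
Let $\bar\Delta=\max_{k\le K+1}\Lt{\Delta_k}$. We take expectations, use convexity, and note that $K\eta^2\to0$. For every $l\le K$, this gives
\[
\E\Delta_{l+1}^2+2\eta\sum_{k=1}^l\E[h(w_k)-h(x^*)]\le1+(4+o(1))\bar\Delta+o(1).
\]
It follows that $\bar\Delta\le2+\sqrt5+o(1)$, so the right side is at most $18$ for large $K$. The average gap along $w_k$ is then at most $9/(\eta K)=9(\chi/K)^{1/3}$. Jensen's inequality and $\Lt{x_{i,k}-w_k}\le M\eta=o(K^{-1/3})$ give the claim.

(ii) Apply Lemma~\ref{lem:trap} with $\gamma=(c_1\chi/K)^{1/3}$, $D=1$, $\varphi_0=0$ and $\varphi(r)=\hub_{1/8,\gamma}(r-1)$. The point $(0,1)$ is a minimizer. On the convex set $\{r\le1/2\}$, the gap is at least $\gamma/2-4\gamma^2\ge\gamma/4$.
\end{proof}

Thus, on convex problems, stochastic correction does not recover the rate $K^{-1/2}$ of stochastic gradient descent. Averaging the iterates does not help, and the obstruction is already present for a single agent.

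The last theorem concerns strong convexity. Assumption~\ref{ass1}(c) makes $h$ Lipschitz, so $h$ cannot be strongly convex on all of $\R^d$, as \cite[Theorem 2]{source} supposes. We therefore impose strong convexity on a ball.

\begin{thm}\label{thm:sc}
Let $0<\mu\le\mu_*$ and $K\ge K_0(\A,\B,\mu)$. Consider the problems of Theorem~\ref{thm:cvx} in which $h$ is $\mu$-strongly convex on $\{x:\|x-x^*\|\le2\}$.
\begin{itemize}
\item[(i)] The schedule \eqref{sched} with $a=4/\mu$ and $\eta=K^{-2/3}$ is admissible. On every such problem, with probability at least $0.9$,
\[
\|x_{i,K}-x^*\|^2\le\frac{250\,\chi}{\mu^3K}.
\]
\item[(ii)] There is such a problem for which the following holds with probability at least $0.9$. For every admissible schedule, every point $\hat x$ in the convex hull of $\{x_{j,k}:j\le n,\ k\le K\}$ satisfies
\[
\|\hat x-x^*\|^2\ge\frac{c\,\chi}{\mu^3K}.
\]
\end{itemize}
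\end{thm}

\begin{proof}
(i) We may assume $\mu_*\le\chi$, so that $a\ge1/\chi$. In this proof, the terms $\mathcal O(\cdot)$ and $o(\cdot)$ may also depend on $\mu$, but $M$ does not. Lemma~\ref{lem:up}(i) gives $\E\|\theta_k\|^2=\mathcal O(1/k)$. Since $\eta_k\le K^{-1/6}(a/k)^{3/4}$,
\begin{equation}\label{small}
\sum_{k\le K}\bigl(\eta_k\Lt{\theta_k}+\eta_k^2\bigr)=o(1).
\end{equation}

Let $T=\inf\{k:\Delta_k>2\}$, and sum \eqref{dist} over $k<\min\{T,K\}$. The gradient terms are nonpositive by convexity. The terms containing $\epsilon_k$ form a martingale with second moment at most $M\sum_{k\le K}\eta_k^2$. The other increments have total expected absolute value $o(1)$ by \eqref{small}. Hence $\E(\Delta^2_{\min\{T,K\}}-1)_+=o(1)$, and so $\mathbb P(T\le K)=o(1)$.

Let $W_k=\E[\Delta_k^2\,1_{\{T>k\}}]$. Strong convexity, Young's inequality and \eqref{dist} give
\[
W_{k+1}\le(1-\mu\eta_k)W_k+\frac{\eta_k}\mu\E\|\theta_k\|^2+M\eta_k^2 .
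\]
For $k\ge k_1:=\lceil aK^{2/3}\rceil$ we have $\mu\eta_k=4/k$, and therefore
\begin{equation}\label{W}
W_k\le4\Bigl(\frac{k_1}k\Bigr)^4+\sum_{j=k_1}^{k-1}\Bigl(\frac{j+1}k\Bigr)^4\Bigl(\frac{4\,\E\|\theta_j\|^2}{\mu^2j}+\frac M{\mu^2j^2}\Bigr).
\end{equation}
In particular, $\E\|\nabla h(w_k)\|^2\le4W_k+\mathbb P(T\le K)=o(1)$, uniformly for $K^{3/4}\le k\le K$. Since $\beta_k\ge1/(k+1)$, recursion \eqref{sigma} gives $\sigma_j=o(1)$, uniformly for $K^{4/5}\le j\le K$. For these $j$, Lemma~\ref{lem:up}(i) yields $\E\|\theta_j\|^2\le(16+o(1))\chi/(\mu j)$.

Now take $k=K$ in \eqref{W}. The first term and the terms with $j<K^{4/5}$ contribute $o(1/K)$. If $M\mu_*\le\chi$, then for large $K$,
\[
W_K\le\frac{1+o(1)}{3K}\Bigl(\frac{64\chi}{\mu^3}+\frac M{\mu^2}\Bigr)\le\frac{22\chi}{\mu^3K}.
\]
The claim follows from Markov's inequality, $\mathbb P(T\le K)=o(1)$ and $\Lt{x_{i,K}-w_K}=\mathcal O(1/K)$.

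(ii) Apply Lemma~\ref{lem:trap} with
\[
D^2=\frac{c_1\chi}{8\mu^3K},\qquad \gamma=2\mu D,\qquad \varphi_0=\hub_{\mu,2\mu},\qquad \varphi(r)=\varphi_0(r-D).
\]
Its hypotheses hold for large $K$. The objective is convex, and it is $\mu$-strongly convex within distance $2$ of $x^*=(0,D)$. Every point with $r\le D/2$ has squared distance at least $D^2/4$ from $x^*$.
\end{proof}

The order $1/K$ is the same as for stochastic gradient descent, as stated in \cite{source}. The constant, however, contains $\mu^{-3}$ in place of the usual $\mu^{-2}$ \cite{RSS}, and it is proportional to $\chi$.

\section{Examples of Networks}

Theorems \ref{thm:nc}--\ref{thm:sc} reduce the comparison of networks to the computation of $\chi$.

\begin{thm}\label{thm:net}
Let $n\ge2$.
\begin{itemize}
\item[(i)] If each row of $\A$ has at most $d_A$ nonzero entries, then $\chi\ge1/(\lambda\sqrt{d_A})\ge n^{-3/2}$. If $\A$ or $\B$ is doubly stochastic, then $\chi\ge d_A^{-1/2}\ge n^{-1/2}$. For $\A=\B=\one\one^\intercal/n$, we have $\chi=n^{-1/2}$.
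\item[(ii)] Every strongly connected digraph with self-loops supports weights that satisfy Assumption~\ref{ass2} and have $1/(\sqrt2\,n)\le\chi\le5/n$.
\item[(iii)] The complete graph supports weights that satisfy Assumption~\ref{ass2} and have $\chi\le13\,n^{-3/2}$.
\item[(iv)] On $\{1,\dots,n\}$, let node $j$ send to those of $j-1,j,j+1,j+2$ that exist. For each edge $j\to i$, let $a_{ij}=1/\mathrm{indeg}(i)$ and $b_{ij}=1/\mathrm{outdeg}(j)$. Then $\chi\ge2^n/(64n^2)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We have $\C_0=\A/\lambda$, and each row of $\A$ has Euclidean norm at least $d_A^{-1/2}$. If $\A$ or $\B$ is doubly stochastic, then $\bu=\one$ or $\bv=\one$, so $\lambda=1$. For exact averaging, $\C_t=0$ for all $t\ge1$.

(ii) Choose one spanning tree directed away from node $1$ and one directed towards node $1$. Let row $i$ of $\A_0$ be the basis vector of the parent of $i$ in the first tree. Let column $j$ of $\B_0$ be the basis vector of the successor of $j$ in the second. Node $1$ is its own parent and its own successor. For $0<\nu\le1/2$, set
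\[
\A=\tfrac12(\I+\A_0),\qquad \B=(1-\nu)\I+\nu\B_0 .
\]
Assumption~\ref{ass2} holds, with $\bu=\bv=n\be_1$ and $\lambda=n$.

For complex $q\ne1$ with $|q|=1$, put $\varsigma=\nu q/(1-(1-\nu)q)$. Direct computation gives $1-|\varsigma|^2=(1-\nu)|1-\varsigma|^2>0$ and
\[
\V(q):=\sum_t\V_tq^t=(1-q)(\I-q\B)^{-1}=(1-\varsigma)\sum_{l\ge0}\varsigma^l\B_0^l .
\]
If $j=j_0,j_1,\dots,j_L=1$ is the tree path from $j$ to $1$, then column $j$ of $\V(q)$ is $(1-\varsigma)\sum_{l<L}\varsigma^l\be_{j_l}+\varsigma^L\be_1$. Its squared norm is
\begin{equation}\label{col}
\frac{1-|\varsigma|^{2L}}{1-\nu}+|\varsigma|^{2L}\le2 .
\end{equation}
Since $\V(q)-\I=\varsigma(\V(q)\B_0-\I)$, we obtain $\|\V(q)-\I\|_F^2\le6n|\varsigma|^2$. The mean of $|\varsigma|^2$ over the unit circle is $\nu/(2-\nu)\le\nu$. Let $U_i(q)$ be row $i$ of $\sum_t\U_tq^t$. Parseval's identity and the triangle inequality give
\begin{equation}\label{pars}
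\lambda\chi_i\le\Bigl(\sum_t\|\be_i^\intercal\U_t\|^2\Bigr)^{1/2}+\sqrt{6n\nu}\,\sup_{|q|=1}\|U_i(q)\| .
\end{equation}
This inequality uses only the form of $\B$.

Now apply \eqref{col} to $\A^\intercal$, with $1/2$ in place of $\nu$. It shows that the rows of $(1-q)(\I-q\A)^{-1}$ have norm at most $\sqrt2$. Each $U_i(q)$ is a convex combination of these rows, so $\|U_i(q)\|\le\sqrt2$. By Parseval's identity, the first term in \eqref{pars} is also at most $\sqrt2$. Choosing $\nu=1/n$ gives $n\chi_i\le\sqrt2(1+\sqrt6)<5$. The lower bound follows from (i).

(iii) Keep $\B$ as in (ii), now with $\nu=n^{-2}$. Let the first row of $\A$ be $\be_1^\intercal$, and let the other rows be $\one^\intercal/n$. Again $\lambda=n$. For $i\ge2$ and $t\ge1$, row $i$ of $\A^t$ spreads mass $(1-1/n)^t$ evenly over nodes $2,\dots,n$ and puts the rest on node $1$. Hence
\[
\|\be_i^\intercal\U_0\|=n^{-1/2},\qquad \|\be_i^\intercal\U_t\|\le\frac{\sqrt2}n\Bigl(1-\frac1n\Bigr)^t .
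\]
By \eqref{pars}, $n\chi_i\le\sqrt{3/n}+3\sqrt{6/n}\le10/\sqrt n$ for $i\ge2$. Since $U_1(q)=\be_1^\intercal$, we also have $n\chi_1\le1+\sqrt{6/n}\le3$. Averaging over $i$ gives the claim.

(iv) Let $\hat v_j=v_j/\mathrm{outdeg}(j)$ be the stationary flow of $\B$ along each edge leaving $j$. The flows in the two directions between $\{1,\dots,j\}$ and its complement are equal, and the only backward edge is $j+1\to j$. Thus $\hat v_{j+1}\ge2\hat v_j$ for $j\le n-2$. All degrees lie between $2$ and $4$, so $v_j\le4n2^{j-n}$ for every $j$.

Reversing all edges and relabeling $j$ as $n+1-j$ preserves the graph. Hence $u_j=v_{n+1-j}\le4n2^{1-j}$. It follows that $\lambda\le32n^22^{-n}$, and (i) applies with $d_A=4$.
\end{proof}

Theorem~\ref{thm:net} gives every entry of Table~\ref{tab}. It also explains why a ring can do better than exact averaging. Under exact averaging, every agent moves at once by the mean of $n$ fresh noise terms, which has size $\eta/\sqrt n$. Under the weights in (ii), a fresh noise term enters with weight at most $\eta/n$, and the lazy matrix $\B$ spreads its later effect over many iterations. The total effect on the iterates is the same, but each step is shorter, so the correction term adds less noise.

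The proof of \cite[Theorem 1]{source} uses the inequality $\bu^\intercal\bv\le n$, which Assumption~\ref{ass2} does not imply. By Theorem~\ref{thm:net}(i), weights that satisfy it give a speedup of order at most $\sqrt n$. Linear speedup for AB-DSCSC with admissible schedules requires $\bu^\intercal\bv$ to be of order at least $n^{3/2}$.

\section*{Appendix}

The following lemma supplies the term $1/n$ in Theorem~\ref{thm:nc}(ii). For constant stepsizes and a quadratic objective, a bound of this order is proved in \cite[Theorem 5.2]{WHAY}. We need a version with varying stepsizes and bounded gradients.

\begin{lem}\label{lem:var}
For $K\ge K_0(\A,\B)$ and every admissible schedule, there is a problem with $d=p=1$ and $h(0)-\inf h\le1$ such that, for every $i$,
\[
\frac1K\sum_{k=1}^K\E\,h'(x_{i,k})^2\ge\frac1{800\sqrt{nK}} .
\]
\end{lem}

\begin{proof}
Take $G_j(x;\phi)=x$, so that $z_{j,k}=x_{j,k}$. Let $S=\sum_{k<K}\eta_k$.

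Suppose first that $S\le\sqrt{nK}$. Let $\gamma^2=1/(4\sqrt{nK})$ and $F_j(x;\zeta)=\hub_{1,\gamma}(x-1/\gamma)$. Lemma~\ref{lem:net} gives $|x_{i,k}|\le\gamma(S+M\alpha_*)\le1/(2\gamma)$ for $k\le K$. Hence $h'(x_{i,k})^2=\gamma^2$ for all these $k$.

Suppose now that $S>\sqrt{nK}$. Let $F_j(x;\zeta)=(\zeta x-\cos x)/2$, where $\zeta$ is a uniform sign. Then $h'(x)=\frac12\sin x$. Put $\ell_k=\|\tau_k\|_1$. For small $\alpha_*$, inequality \eqref{n1} gives $\ell_k\le1/8$ and $\sum_{k<K}\ell_k\ge S/2$. By \eqref{n2},
\[
|x_{j,k}-w_k|\le\varrho_k:=M\sum_{t\ge0}\rho^t\alpha_{\max\{1,k-1-t\}} .
\]
The sequence $\varrho_k$ is nonincreasing, $\varrho_1\le1$, and $\sum_{k\le K}\varrho_k^2\le M\alpha_*S$.

The increment $Y=w_{k+1}-w_k=-\frac12\sum_j\tau_{j,k}(\zeta_{j,k}+\sin x_{j,k})$ satisfies
\[
|Y|\le\ell_k,\qquad |\E[Y\mid\mathcal F_k]|\le\tfrac12\ell_k(|\sin w_k|+\varrho_k),\qquad \E[Y^2\mid\mathcal F_k]\ge\frac{\ell_k^2}{4n}.
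\]
Since $(\sin^2)''=2-4\sin^2$, Taylor's formula gives
\[
\sin^2w_{k+1}\ge\sin^2w_k+Y\sin(2w_k)+\tfrac12Y^2-\tfrac12\ell_k\sin^2w_k .
\]
Put $E_k=\E\sin^2w_k$, $Q_k=\varrho_k^2+1/K$ and $X_k=E_{k+1}+Q_k$. Taking expectations, we obtain
\[
X_k\ge(1-2\ell_k)(E_k+Q_k)+\frac{\ell_k^2}{8n}.
\]
The inequality $1-1/t\le\log t$ and the monotonicity of $Q_k$ then imply
\[
\frac{\ell_k^2}{8nX_k}\le\log\frac{X_k}{(1-2\ell_k)(E_k+Q_k)}
\le\log\frac{E_{k+1}+Q_{k+1}}{E_k+Q_k}+\log\frac{Q_k}{Q_{k+1}}+3\ell_k .
\]
Summed over $k<K$, the right side is at most $2\log(3K)+3\sum_{k<K}\ell_k\le4\sum_{k<K}\ell_k$. The Cauchy--Schwarz inequality now gives
\[
\sum_{k<K}X_k\ge\frac{(\sum_{k<K}\ell_k)^2}{\sum_{k<K}\ell_k^2/X_k}\ge\frac1{32n}\sum_{k<K}\ell_k\ge\frac S{64n}.
\]
Finally, $\E\sin^2x_{i,k}\ge E_k/2-\varrho_k^2$. For small $\alpha_*$ and large $K$, it follows that
\[
\sum_{k\le K}\E\sin^2x_{i,k}\ge\frac S{128n}-1-M\alpha_*S\ge\frac S{200n}.
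\]
Dividing by $4K$ and using $S>\sqrt{nK}$ proves the lemma.
\end{proof}

\end{document}
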